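# A Spectral Formula for the Gradient Complexity of Energy-Constrained Quantum Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic Matrix Multiplicative Weights (OMMWU) finds an $\epsilon$-Nash equilibrium of a $d$-qubit zero-sum game with $O(d/\epsilon)$ gradient calls. We study games on possibly infinite-dimensional Hilbert spaces. Each player obeys a mean-energy constraint for a Hamiltonian with discrete spectrum, and the payoff observable has norm at most one. We count exact gradient calls and do not charge for other computation. We give an explicit function $\mathcal T(\epsilon)$ of the two spectra such that every randomized algorithm needs $\Omega(\mathcal T(\epsilon))-O(1)$ calls in the worst case. A deterministic algorithm matches this bound up to a factor determined by the tails of the spectra, which is polylogarithmic for power-law spectra. For one bosonic mode per player, with mean photon number at most $E\ge1$, the complexity is $\widetilde\Theta(\min\{1/\epsilon,\sqrt{E/\epsilon}\})$. At fixed energy, this is a quadratic speedup over the $1/\epsilon$ rate. For $n$ qubits per player, the same formula gives $\min\{1/\epsilon,\sqrt{2^n/\epsilon},4^n\}$ at every accuracy, up to factors polynomial in $n$.

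## 1 Introduction

### 1.1 Motivation

In a quantum zero-sum game, Alice and Bob each send a state to a referee, whose joint measurement decides how much Bob pays Alice. The algorithmic theory of these games concerns registers of qubits, and its guarantees deteriorate as the dimension grows.

Many carriers of quantum information, including optical modes, trapped particles and fields, are infinite-dimensional. Without a further restriction, games on such systems need not have approximate equilibria. A simple example is the game won by whoever sends more photons. The usual restriction in quantum information theory is a bound on mean energy (see, e.g., [19]). It makes the strategy sets compact, but it leaves open how hard the game is to solve and how the answer depends on the physical system.

### 1.2 Prior Work

Jain and Watrous [2] solved $d$-qubit games in $O(d/\epsilon^2)$ iterations. Vasconcelos, Vlatakis-Gkaragkounis, Mertikopoulos, Piliouras and Jordan [1] reduced this to $O(d/\epsilon)$ with OMMWU, building on mirror prox [3] and optimistic mirror descent [4]. Their open problems include an extension to infinite dimensions and the tightness of the rate $1/\epsilon$.

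Su, Vlatakis-Gkaragkounis and Xiong proved linear convergence, with game-dependent constants, when a full-rank equilibrium exists [5]. They also proved lower bounds for specific optimistic methods, including $\Omega(1/\epsilon)$ for the uniformly averaged output [6]. These results are finite-dimensional, and the lower bounds do not apply to arbitrary algorithms.

More is known for classical strategy sets. On high-dimensional Euclidean balls, the optimal number of calls is $\Theta(1/\epsilon)$ [11, 12]. On simplices, Karmarkar, O'Carroll and Sidford [7, 8] obtained $\widetilde O(\epsilon^{-2/3})$. This matches lower bounds of Kornowski and Shamir [9] and, for randomized algorithms, of Wu and Fang [10].

For an oscillator with fixed energy, one can discard high levels and run OMMWU, at a cost of $O(\epsilon^{-1}\log(1/\epsilon))$ calls. We know of no better earlier guarantee for this setting beyond logarithmic factors, and of no earlier lower bound. This leads to our question:

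> **How many gradient calls does a quantum zero-sum game require, as a function of the players' energy spectra?**

### 1.3 Our Contributions and Methodology

Let the Hamiltonians $H_A,H_B$ have ground energy zero, and let $E_A,E_B>0$ be the energy budgets. We assume that the spectra are *discrete*: each Hamiltonian has an eigenbasis, and its eigenvalues either form a finite list or tend to infinity. Write $1=\lambda_1\le\lambda_2\le\cdots$ for the eigenvalues of $\Lambda_A=I+H_A/E_A$, and $1=\mu_1\le\mu_2\le\cdots$ for those of $\Lambda_B=I+H_B/E_B$. Eigenvalues with index beyond the dimension are set to $\infty$. For $0<\epsilon<1$, define

$$
\boxed{\;\mathcal T(\epsilon)=\max_{1\le r\le k,\;\;1\le s\le l}\ \min\left\{rk,\ \ sl,\ \ \frac{1}{\epsilon\,\max\{r,s\}\sqrt{\lambda_r\lambda_k\mu_s\mu_l}}\right\}.\;}\tag{1}
$$

The maximum is over integers. It is at most $1/\epsilon$ and is attained with $k,l\le\lceil1/\epsilon\rceil$.

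Let $T$ be the least power of four strictly greater than $\max\{1,\mathcal T(\epsilon)\}$. The tails of the spectra enter through

$$
\ell=\max\left\{\log(2T),\ \ \sup_{j>T}\frac{\lambda_T\log(2j)}{\lambda_j},\ \ \sup_{j>T}\frac{\mu_T\log(2j)}{\mu_j}\right\},\tag{2}
$$

where each supremum runs over the levels that exist.

**Theorem 1 (Main Result).** *Fix two discrete spectra, and consider energy-constrained games whose payoff observable satisfies $\|U\|\le1$.*

*(a) If $\ell<\infty$, a deterministic algorithm finds an $\epsilon$-Nash equilibrium of every such game with $O\big((1+\mathcal T(\epsilon))\,\ell^8\big)$ exact gradient calls.*

*(b) Any randomized algorithm that succeeds with probability at least $2/3$ on every such game makes at least $c\,\mathcal T(\epsilon)-2$ calls in the worst case.*

*The constant $c>0$ and the implied constant are absolute.*

In the following examples $\ell$ is logarithmic, so the two bounds nearly agree. All lower bounds are understood up to the additive constant in part (b).

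**Corollary 1 (Infinite-Dimensional Systems).** *For $\|U\|\le1$, the worst-case number of gradient calls, deterministic or randomized, is as follows.*

| Strategy spaces | Gradient calls |
|---|---|
| $m$ bosonic modes each, mean total photon number at most $E\ge1$ | $\widetilde\Theta\big(\min\{1/\epsilon,\ (E/\epsilon)^{m/(m+1)}\}\big)$ |
| $\lambda_j\asymp j^{\xi}$ and $\mu_j\asymp j^{\zeta}$, with $\xi,\zeta>0$ | $\widetilde\Theta\big(\epsilon^{-2/(2+\xi+\zeta)}\big)$ |
| $\lambda_j\asymp\mu_j\asymp\log^{\xi}(2j)$, with $\xi\ge1$ | $\widetilde\Theta(1/\epsilon)$ |

*In the first row, $\widetilde\Theta$ hides powers of $\log(2E/\epsilon)$ and constants depending on $m$. In the other rows, it hides powers of $\log(2/\epsilon)$ and constants depending on the spectra.*

For instance, by Weyl's law, two particles of bounded mean kinetic energy in a three-dimensional box give the exponent $3/5$. Taking $H_A=H_B=0$ recovers the setting of [1].

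**Corollary 2 (Qubits).** *If Alice has $n$ qubits, Bob has $n'\ge n$ qubits and $\|U\|\le1$, the worst-case number of gradient calls is*
$$\min\big\{1/\epsilon,\ \sqrt{2^n/\epsilon},\ 4^n\big\}$$
*up to a factor polynomial in $n'$.*

Thus no algorithm improves on the rate $1/\epsilon$ when $2^n\ge1/\epsilon$, while a faster rate takes over at higher accuracy. The theorem also covers unbounded payoffs that grow more slowly than the energy.

**Corollary 3 (Unbounded Payoffs).** *Fix $0\le\sigma<1$ and consider the payoffs $\mathrm{Tr}\big[U(\Lambda_A^{\sigma/2}\alpha\Lambda_A^{\sigma/2}\otimes\Lambda_B^{\sigma/2}\beta\Lambda_B^{\sigma/2})\big]$ with $\|U\|\le1$. Theorem 1 holds for this class, with $\lambda_j^{1-\sigma},\mu_j^{1-\sigma}$ in place of $\lambda_j,\mu_j$ in (1) and (2).*

**Methodology.** The algorithm keeps a *model* of the referee, namely an observable that agrees with every gradient seen so far. It takes a long proximal step in the model game and checks the step with one gradient call. Either the step is accurate, or the model changes substantially in a seminorm adapted to the trajectory.

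Learning a model in a local Frobenius norm and regularizing toward several earlier iterates are ideas from the classical algorithms of [7, 8]. The step-size search is in the spirit of Monteiro and Svaiter [16], and averaging anchors in the dual space appears in [17]. The lower bound uses the Gaussian conditioning technique of Braverman, Hazan, Simchowitz and Woodworth [13]. Kernels of rectangular Gaussian matrices also serve as hard instances in [14, 15].

**Proof Insights.** Formula (1) describes a game played on off-diagonal blocks. An $r\times k$ block of Alice's state has $rk$ entries, and her energy budget allows it trace norm of order $(\lambda_r\lambda_k)^{-1/2}$. A referee can couple this block to an $s\times l$ block of Bob's state so that an equilibrium must solve a random linear system. Keeping $\|U\|\le1$ costs the factor $\max\{r,s\}$.

The upper bound shows that no game is much harder than these. We first dominate the base points of all proximal steps, in the semidefinite order, by one operator of small trace. For diagonal games, such an envelope suffices to bound the local Frobenius norm of the payoff. For quantum games that norm can grow with the dimension, because eigenvectors can rotate. We therefore learn the heaviest directions of the envelope exactly and apply the Frobenius argument to the rest. Among the first $2k$ levels, the threshold $k/T$ makes both parts cost about $T$ calls.

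**Future Work.** We expect the logarithmic loss to be avoidable for regular spectra.

**Conjecture 1.** *If $\lambda_j\asymp j^\xi$ and $\mu_j\asymp j^\zeta$ with $\xi,\zeta>0$, then $O(\epsilon^{-2/(2+\xi+\zeta)})$ gradient calls suffice.*

### 1.4 Paper Organization

Section 2 sets up the model. Section 3 describes the algorithm, and Section 4 proves Theorem 1(a). Section 5 proves Theorem 1(b). Section 6 discusses limitations and open problems. The corollaries are derived in Appendix A.

## 2 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. For Hermitian $X,Y$, let $\langle X,Y\rangle=\mathrm{Tr}[XY]$. The energy eigenvectors are $|1\rangle,|2\rangle,\dots$, and $P_k$ projects onto the first $k$ of them.

### 2.1 Energy-Constrained Quantum Zero-Sum Games

Alice's strategy set is

$$\mathcal A=\{\alpha\succeq0:\ \mathrm{Tr}[G_A\alpha]=1,\ \ \mathrm{Tr}[\Lambda_A\alpha]\le2\},$$

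and Bob's set $\mathcal B$ is defined in the same way. With $G_A=I$, these are exactly the states of mean energy at most $E_A$. For Corollary 3, the proofs allow any diagonal $G_A$ with $0\preceq G_A\preceq I$ and $\langle1|G_A|1\rangle=1$.

Alice maximizes, and Bob minimizes, $u(\alpha,\beta)=\mathrm{Tr}[U(\alpha\otimes\beta)]$, where $U$ is Hermitian and $\|U\|\le1$. A pair is an *$\epsilon$-Nash equilibrium* if its duality gap

$$\mathcal{DG}(\alpha,\beta)=\sup_{\alpha'\in\mathcal A}u(\alpha',\beta)-\inf_{\beta'\in\mathcal B}u(\alpha,\beta')$$

is at most $\epsilon$. The algorithm knows the strategy sets but not $U$. A *gradient call* at $(\alpha,\beta)\in\mathcal A\times\mathcal B$ returns

$$\big(\mathrm{Tr}_B[U(I\otimes\beta)],\ -\mathrm{Tr}_A[U(\alpha\otimes I)]\big).$$

**Fact 1 (Completion).** *If $X\succeq0$ and $\mathrm{Tr}[\Lambda_AX]\le1$, then $X+(1-\mathrm{Tr}[G_AX])\,|1\rangle\langle1|$ belongs to $\mathcal A$.*

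Any operator $X$ supported on finitely many levels is a linear combination of four positive ones. By Fact 1, it is therefore a linear combination of five strategies. So $\mathrm{Tr}_A[U(X\otimes I)]$ can be obtained with five calls. We call this *probing* $X$, and use the same term for Bob.

### 2.2 Truncation

Given $\alpha\in\mathcal A$ and a cutoff $j$, let

$$\alpha'=P_j\alpha P_j+\mathrm{Tr}[G_AP_j^\perp\alpha]\,|1\rangle\langle1|\ \in\mathcal A .$$

We have $\mathrm{Tr}\,\alpha\le2$ and $\mathrm{Tr}[P_j^\perp\alpha]\le2/\lambda_{j+1}$. By Cauchy–Schwarz, $\|\alpha-\alpha'\|_1\le6\lambda_{j+1}^{-1/2}$.

Choose $j\ge T$ with $12(\lambda_{j+1}^{-1/2}+\mu_{j+1}^{-1/2})\le\epsilon/2$. Then an $\epsilon/2$-Nash equilibrium of the game restricted to the first $j$ levels is an $\epsilon$-Nash equilibrium of the full game. Sections 3 and 4 work in this finite-dimensional restriction. None of their bounds depends on the cutoff.

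### 2.3 Relative Entropy & Proximal Steps

For matrices $X\succeq0$ and $Y\succ0$ of arbitrary trace, let

$$D(X\|Y)=\mathrm{Tr}[X\log X-X\log Y-X+Y].$$

For $X,Y\succeq0$, let $h(X,Y)=\|X^{1/2}-Y^{1/2}\|_F$. We need three standard properties.

**Lemma 1.**

1. *$h(X,Y)^2\le D(X\|Y)$.*
2. *$D(X\|Y)$ is convex in $X$, and convex as a function of $\log Y$.*
3. *Let $\mathcal C$ be a compact convex set of positive semidefinite matrices that contains a positive definite one. Let $f(Z)=\sum_ic_iD(Z\|Y_i)$ with $c_i>0$, and let $\Gamma=\sum_ic_i$. For Hermitian $Q$, the maximizer $X$ of $\langle Z,Q\rangle-f(Z)$ over $\mathcal C$ is positive definite, and*
$$\langle Z-X,Q\rangle\le f(Z)-f(X)-\Gamma D(Z\|X)\qquad\text{for all }Z\in\mathcal C.$$

*Proof.* For (1), expand both sides in eigenbases of $X$ and $Y$, and use $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$. Part (2) follows from the convexity of $\mathrm{Tr}[X\log X]$ and of $\mathrm{Tr}\,e^{Q}$.

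For (3), the derivative of $f$ from a singular point toward a positive definite point is $-\infty$, so $X\succ0$. First-order optimality gives $\langle Z-X,Q\rangle\le\langle Z-X,\nabla f(X)\rangle$. The claim follows because the Bregman divergence of $f$ is $\Gamma D$. $\square$

## 3 An Algorithm for Energy-Constrained Games

### 3.1 Energy Weights & the Hyperbolic Cross

Let $L=\log_2T$. The *scales* are the numbers $\sqrt T,2\sqrt T,4\sqrt T,\dots,T$. For scales $k,l$, put

$$a_k=(\lambda_{T/k}\lambda_k)^{-1/2},\qquad b_l=(\mu_{T/l}\mu_l)^{-1/2}.$$

Take $r=T/k$ and $s=T/l$ in (1). The first two terms of the minimum equal $T>\mathcal T(\epsilon)$, so the third is less than $T$. Hence

$$a_kb_l\le\epsilon T\cdot\frac{T}{\min\{k,l\}}.\tag{3}$$

Let $W_A=\mathrm{diag}(\min\{\lambda_j,\lambda_T\})$, and represent $\alpha$ by the *weighted strategy* $Y=W_A^{1/2}\alpha W_A^{1/2}$. Do the same for Bob. A pair of weighted strategies is a block-diagonal matrix $\Psi=(\Psi_A,\Psi_B)$, and each block has trace at most 2. The set $\mathcal C$ of these pairs is compact and convex. By Fact 1, it contains a positive definite point.

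For a Hermitian $V$ on the joint space, define a bilinear form and a linear operator $\mathcal F_V$ by

$$V[Y,Y']=\mathrm{Tr}\big[V\big(W_A^{-1/2}YW_A^{-1/2}\otimes W_B^{-1/2}Y'W_B^{-1/2}\big)\big],$$

$$\langle Z,\mathcal F_V(\Psi)\rangle=V[Z_A,\Psi_B]-V[\Psi_A,Z_B].$$

This operator is skew: $\langle Z,\mathcal F_V(Z)\rangle=0$ for all $Z$. One gradient call evaluates $\mathcal F_U(\Psi)$, and the duality gap of $\Psi$ is $\max_{Z\in\mathcal C}\langle Z,\mathcal F_U(\Psi)\rangle$.

We assign two rectangles of matrix positions to each scale:

- for $k<T$, the rectangles $(T/k,2k]\times(k,2k]$ and $(k,2k]\times(T/k,k]$;
- for $k=T$, the rectangles $[1,\infty)\times(T,\infty)$ and $(T,\infty)\times[1,T]$.

Empty rectangles are discarded. The rectangles are disjoint, and every position outside them satisfies $ij\le2T$. The set of positions with $ij\le2T$ is a *hyperbolic cross* [18] and has $O(TL)$ elements.

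The restriction of $W_A^{-1/2}YW_A^{-1/2}$ to a rectangle of scale $k$ has the form

$$a_k\,K_1YK_2,\tag{4}$$

where $K_1,K_2$ are real diagonal contractions that depend only on the rectangle. For $k<T$, they are supported on the first $2k$ levels. The same holds for Bob with $b_k$.

### 3.2 Anchors & the Envelope

The algorithm runs for $N=2^p$ rounds. The dyadic subintervals of $\{1,\dots,N\}$ form a binary tree with $p+1$ levels. Write $I'$ for the parent of an interval $I$.

Round $t$ produces a base point $B_t$, a played point $\Psi_t$ and a corrected point $\Phi_t$. Let $\Theta_0$ equal $\mathrm{diag}(1/(2j^2))$ in each player's block. Every dyadic interval $I$ has an *anchor* $\Theta_I$. If $I$ starts at round 1, then $\Theta_I=\Theta_0$. Otherwise,

$$\log\Theta_I=\frac1{|I|}\sum_{t\in I^-}\log\Phi_t,$$

where $I^-$ is the preceding interval of the same length. The regularizer and base point of round $t$ are

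$$D_t(Z)=\sum_{I\ni t}\frac{D(Z\|\Theta_I)}{|I|},\qquad B_t=\arg\min_{Z\in\mathcal C}D_t(Z).$$

The weights in $D_t$ sum to $\Gamma=2-2^{-p}\ge1$. The *envelope* is

$$R_t=(p+2)\Big[\Theta_0+\sum_{\substack{I\ne\text{root}\\ \min I\le t}}\big(\Theta_I^{1/2}-\Theta_{I'}^{1/2}\big)^2+\sum_{t'\le t}\big(B_{t'}^{1/2}-\Theta_{\{t'\}}^{1/2}\big)^2\Big].\tag{5}$$

Following the tree from the root to $\{t\}$ writes $B_t^{1/2}$ as a sum of $p+2$ Hermitian matrices whose squares occur in (5). The square is operator convex, so

$$B_t\preceq R_t,\qquad R_1\preceq R_2\preceq\cdots.\tag{6}$$

Dropping the time index, write $R=(R_A,R_B)$ and set

$$S_{A,k}=\sum_{\text{rectangles of scale }k}(K_1R_AK_1+K_2R_AK_2),\qquad S_A=\sum_kS_{A,k}.$$

Define $S_{B,k}$ and $S_B$ likewise. The next lemma caps the large eigenvalues of these matrices while preserving monotonicity in time.

**Lemma 2 (Online Capping).** *Let $0=S_0\preceq S_1\preceq\cdots$ be matrices, and let $\theta>0$. One can compute online nondecreasing matrices $\widehat S_t$ and nondecreasing projectors $\Pi_t$ such that*

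$$0\preceq\widehat S_t\preceq\theta I,\qquad \mathrm{rank}\,\Pi_t\le\frac{\mathrm{Tr}\,S_t}{\theta},\qquad \Pi_t^\perp\widehat S_t\Pi_t^\perp=\Pi_t^\perp S_t\Pi_t^\perp.$$

*Proof.* Start with $\widehat S=0$ and $\Pi=0$. Process each increment $Q=S_t-S_{t-1}$ over one unit of continuous time, increasing $\widehat S$ at rate $\Pi^\perp Q\Pi^\perp$. Whenever an eigenvalue on the range of $\Pi^\perp$ reaches $\theta$, add its eigenspace to $\Pi$. This happens finitely many times.

Later increments annihilate the range of $\Pi$, so that range remains an eigenspace with eigenvalue $\theta$. Hence $\widehat S\preceq\theta I$, and $\theta\,\mathrm{rank}\,\Pi\le\mathrm{Tr}\,\widehat S\le\mathrm{Tr}\,S$. The last identity holds because $\Pi$ only grows. $\square$

For each scale $k<T$, apply Lemma 2 to $S_{A,k}$ on the first $2k$ levels, with $\theta=k/T$. Denote the results by $\widehat S_{A,k}$ and $\Pi_{A,k}$. Do the same for Bob.

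### 3.3 Models of the Referee

A *model* is a Hermitian $V$ with $\|V\|\le1$ that would have given the same answers as $U$ to all calls made so far. The models form a compact convex set that contains $U$ and shrinks over time. We measure them by

$$
\begin{aligned}
\|V\|_R^2={}&T\,\mathrm{Tr}\big[(S_A\otimes S_B)V^2\big]\\
&+\sum_{\text{scales }k<T}\frac{T^2}{k^2}\,\mathrm{Tr}\big[(\widehat S_{A,k}\otimes I)\,V\,(P_{2k}\otimes S_B)\,V\big]\\
&+\sum_{\text{scales }k<T}\frac{T^2}{k^2}\,\mathrm{Tr}\big[(I\otimes\widehat S_{B,k})\,V\,(S_A\otimes P_{2k})\,V\big].
\end{aligned}\tag{7}
$$

For $Q,Q'\succeq0$, the expression $\mathrm{Tr}[QVQ'V]=\|Q^{1/2}VQ'^{1/2}\|_F^2$ is monotone in $Q$ and in $Q'$. Thus (7) defines a Euclidean seminorm that never decreases with time. A *least model* is a model that minimizes it.

### 3.4 Anchored Matrix Mirror Prox

For a model $V$ and a step size $\eta\ge0$, define the trial point $\Psi=\Psi_V(\eta)$ by

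$$\Psi=\arg\max_{Z\in\mathcal C}\big\{\eta\langle Z,\mathcal F_V(\Psi)\rangle-D_t(Z)\big\}.\tag{8}$$

This is the saddle point of a continuous, strictly concave–convex function on a product of compact convex sets. It therefore exists, is unique, and depends continuously on $\eta$. Also, $\Psi_V(0)=B_t$. Computing it requires no gradient calls.

Let $C_1\ge1$ be the absolute constant in Lemma 3 below. Set $\bar\eta=1/(8C_1\epsilon TL^2)$ and $\mathcal D=9\ell$. Let $N=2^p$ be the least power of two with

$$N\ge32C_1(p+1)\mathcal DL^2T.\tag{9}$$

Then $p=O(\ell)$ and $N=O(T\ell^4)$.

---

**Algorithm 1: Anchored Matrix Mirror Prox**

For both players, probe every $|i\rangle\langle j|$ with $ij\le2T$. Then, for $t=1,\dots,N$:

1. **Base point.** Compute $B_t$ and make a gradient call there.
2. **Heavy directions.** Update $R$ and the matrices derived from it. For each scale $k<T$ and each new basis vector $v$ of the range of $\Pi_{A,k}$, probe $|j\rangle\langle v|$ for all $j\le2k$. Do the same for Bob. Let $V$ be a least model.
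3. **Trial.** If $h(\Psi_V(\bar\eta),B_t)^2\le1/T$, take $\eta=\bar\eta$. Otherwise, take $\eta\in(0,\bar\eta)$ with $h(\Psi_V(\eta),B_t)^2=1/T$. Make a gradient call at $\Psi=\Psi_V(\eta)$.
4. **Check.** Let $V'$ be a least model after this call. If $\|V'-V\|_R>1$, reject the trial, replace $V$ by $V'$, and return to Step 3.
5. **Correction.** Set $\eta_t=\eta$, $\Psi_t=\Psi$ and
$$\Phi_t=\arg\max_{Z\in\mathcal C}\big\{\eta_t\langle Z,\mathcal F_U(\Psi_t)\rangle-D_t(Z)\big\}.$$

**Return** the strategies represented by $\overline\Psi=\sum_t\eta_t\Psi_t\big/\sum_t\eta_t$.

---

## 4 Convergence Analysis

We now prove Theorem 1(a). We first show that the seminorm controls the local error of a model. We then bound the duality gap and the trace of the envelope, and finally count the calls.

### 4.1 Local Smoothness of the Model Error

**Lemma 3.** *Let $\Delta$ be the difference of two observables that are both models after Step 2 of round $t$, and let $B=B_t$. Suppose $\Psi,Z\in\mathcal C$ satisfy $h(\Psi,B),\,h(Z,B)\le2/\sqrt T$. Then*

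$$\big|\langle Z-B,\mathcal F_\Delta(\Psi-B)\rangle\big|\le C_1\,\epsilon TL^2\,(1+\|\Delta\|_R)\;h(\Psi,B)\,h(Z,B),$$

*where $C_1$ is an absolute constant.*

*Proof.* The inner product is a difference of two terms $\Delta[Y,Y']$, with

$$Y=AB_A^{1/2}+B_A^{1/2}A+A^2,\qquad Y'=A'B_B^{1/2}+B_B^{1/2}A'+A'^2.$$

One of the Hermitian matrices $A,A'$ is a block of $\Psi^{1/2}-B^{1/2}$, and the other is a block of $Z^{1/2}-B^{1/2}$. Their Frobenius norms are at most $2/\sqrt T\le1$. Consequently, $\|Y\|_1\le4\|A\|_F$ and $\|Y'\|_1\le4\|A'\|_F$. Put $\delta=\|A\|_F\|A'\|_F$.

Both models agree with the initial probes, so entries outside the rectangles contribute nothing. By (4), $\Delta[Y,Y']$ is a sum of $O(L^2)$ terms

$$a_kb_l\,\mathrm{Tr}\big[\Delta\,(K_1YK_2\otimes K_1'Y'K_2')\big].\tag{10}$$

We bound each of them by $O(\epsilon T(1+\|\Delta\|_R)\delta)$.

If $k=l=T$, this follows from (3), from $\|\Delta\|\le2$ and from the trace-norm bounds. Otherwise, by symmetry between the players, assume $k\le l$ and $k<T$. Then

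$$a_kb_l\le\epsilon T\cdot\frac Tk\le\epsilon T^{3/2}.$$

*Quadratic terms.* We have $\|A^2\|_1\le2\|A\|_F/\sqrt T$, and similarly for $A'$. So the terms of (10) that contain $A^2$ or $A'^2$ contribute $O(\epsilon T\delta)$.

Four terms remain. In each, Alice's factor is a product $X_1X_2$ of one of two types:

- *right type:* $X_1=K_1A$ and $X_2=B_A^{1/2}K_2$, so that $X_2^\dagger X_2\preceq S_{A,k}$ by (6);
- *left type:* $X_1=K_1B_A^{1/2}$ and $X_2=AK_2$, so that $X_1X_1^\dagger\preceq S_{A,k}$.

Bob's factor $X_1'X_2'$ has the same two types. Complex conjugation of the trace switches the types of both factors. We may therefore assume that Alice's factor has right type.

*Bob's factor has right type.* Cauchy–Schwarz gives

$$\big|\mathrm{Tr}[\Delta(X_1X_2\otimes X_1'X_2')]\big|\le\delta\,\|(X_2\otimes X_2')\Delta\|_F\le\delta\sqrt{\mathrm{Tr}[(S_A\otimes S_B)\Delta^2]}\le\frac{\delta\,\|\Delta\|_R}{\sqrt T}.$$

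Multiplying by $a_kb_l\le\epsilon T^{3/2}$ gives the required bound.

*Bob's factor has left type.* Since $X_1=P_{2k}X_1$,

$$\mathrm{Tr}[\Delta(X_1X_2\otimes X_1'X_2')]=\mathrm{Tr}\big[(X_2\otimes I)\,\Delta\,(P_{2k}\otimes X_1')\,(X_1\otimes X_2')\big].$$

Here $\|X_1\otimes X_2'\|_F\le\delta$. By Cauchy–Schwarz, the squared modulus of this trace is at most

$$\delta^2\,\mathrm{Tr}\big[(S_{A,k}\otimes I)\,\Delta(P_{2k}\otimes S_B)\Delta\big].$$

The probes in Step 2 ensure that $(\Pi_{A,k}\otimes I)\,\Delta\,(P_{2k}\otimes I)=0$. Hence $\Delta(P_{2k}\otimes S_B)\Delta$ is supported on the range of $\Pi_{A,k}^\perp\otimes I$. By Lemma 2, replacing $S_{A,k}$ with $\widehat S_{A,k}$ leaves the last display unchanged.

By (7), the modulus of the trace is therefore at most $\delta\,(k/T)\,\|\Delta\|_R$. Multiplying by $a_kb_l\le\epsilon T^2/k$ completes the proof. $\square$

### 4.2 Rejected Trials

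**Lemma 4.** *At any time, the total number of rejected trials is at most the current value of $\|U\|_R^2$. In particular, every round terminates.*

*Proof.* Consider the minimum of $\|V\|_R^2$ over all models. It is nonnegative and at most $\|U\|_R^2$. It never decreases, because the set of models shrinks and the seminorm grows.

The seminorm is fixed during a trial. The model $V$ minimizes it over a convex set that contains $V'$, so

$$\|V'\|_R^2\ge\|V\|_R^2+\|V'-V\|_R^2.$$

Each rejection therefore raises the minimum by more than one. $\square$

### 4.3 Accepted Trials

Write $h_t=h(\Psi_t,B_t)$.

**Lemma 5.** *For every round $t$ and every $Z\in\mathcal C$,*

$$\eta_t\langle Z,\mathcal F_U(\Psi_t)\rangle+D_t(B_t)+\tfrac12h_t^2\ \le\ D_t(Z)-\Gamma D(Z\|\Phi_t).$$

*Proof.* Let $V,V'$ be the models of the accepted trial, and put $\Delta=V'-V$. Then $\|\Delta\|_R\le1$. Both models agree with the call at $B_t$, and $V'$ agrees with the call at $\Psi_t$. Hence

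$$\mathcal F_\Delta(B_t)=0,\qquad\mathcal F_U(\Psi_t)=\mathcal F_V(\Psi_t)+\mathcal F_\Delta(\Psi_t).$$

Define $\mathrm{err}(X)=\eta_t\langle X-\Psi_t,\mathcal F_\Delta(\Psi_t)\rangle$. By skewness, it equals $\eta_t\langle X-B_t,\mathcal F_\Delta(\Psi_t-B_t)\rangle$. We claim that

$$\mathrm{err}(X)\le\tfrac12h_t^2+\tfrac12D(X\|\Psi_t)\qquad\text{for all }X\in\mathcal C.\tag{11}$$

First suppose that $D(X\|\Psi_t)\le1/T$. Then $h(X,B_t)\le h_t+h(X,\Psi_t)\le2/\sqrt T$. Lemma 3 and $\eta_t\le\bar\eta$ give

$$\mathrm{err}(X)\le\tfrac14h_t\big(h_t+h(X,\Psi_t)\big).$$

This implies (11), and also $\mathrm{err}(X)\le1/(2T)$.

Otherwise, let $\tau=1/(TD(X\|\Psi_t))<1$. By convexity, the first case applies to $\Psi_t+\tau(X-\Psi_t)$. Therefore $\tau\,\mathrm{err}(X)\le1/(2T)$, which again gives (11).

Now apply Lemma 1(3) to the definitions of $\Phi_t$, $\Psi_t$ and $B_t$, in that order:

$$
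\begin{aligned}
\eta_t\langle Z-\Phi_t,\mathcal F_U(\Psi_t)\rangle&\le D_t(Z)-D_t(\Phi_t)-\Gamma D(Z\|\Phi_t),\\
\eta_t\langle\Phi_t-\Psi_t,\mathcal F_V(\Psi_t)\rangle&\le D_t(\Phi_t)-D_t(\Psi_t)-\Gamma D(\Phi_t\|\Psi_t),\\
0&\le D_t(\Psi_t)-D_t(B_t)-\Gamma D(\Psi_t\|B_t).
\end{aligned}
$$

Add these inequalities to (11) at $X=\Phi_t$. The left sides sum to $\eta_t\langle Z-\Psi_t,\mathcal F_U(\Psi_t)\rangle=\eta_t\langle Z,\mathcal F_U(\Psi_t)\rangle$. The lemma follows from $\Gamma\ge1$ and $D(\Psi_t\|B_t)\ge h_t^2$. $\square$

### 4.4 Average-Iterate Error Upper Bound

We first check that $D(Z\|\Theta_0)\le\mathcal D$ on $\mathcal C$. Let $Y=W_A^{1/2}\alpha W_A^{1/2}$ be Alice's block of $Z$. Its eigenvalues are at most 2, so $\mathrm{Tr}[Y\log Y-Y]\le0$. By (2), her contribution to $D(Z\|\Theta_0)$ is at most

$$1+\sum_j\alpha_{jj}\min\{\lambda_j,\lambda_T\}\log(2j^2)\le1+2\ell\sum_j\lambda_j\alpha_{jj}\le1+4\ell.$$

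The same holds for Bob, and $2+8\ell\le\mathcal D$ because $\ell\ge2$.

Sum Lemma 5 over all rounds. The right side becomes

$$\sum_I\Big[D(Z\|\Theta_I)-\frac1{|I|}\sum_{t\in I}D(Z\|\Phi_t)\Big].$$

By Lemma 1(2), the subtracted average is at least the divergence from $Z$ to the next anchor on the same level. For the last interval of a level, the average is nonnegative. Each level therefore telescopes, and for all $Z\in\mathcal C$,

$$\sum_t\eta_t\langle Z,\mathcal F_U(\Psi_t)\rangle+\sum_tD_t(B_t)+\frac12\sum_th_t^2\le(p+1)\mathcal D.\tag{12}$$

The truncated game has an exact equilibrium. When $Z$ is this equilibrium, every term of the first sum is nonnegative. Hence

$$\sum_tD_t(B_t)+\frac12\sum_th_t^2\le(p+1)\mathcal D.\tag{13}$$

A round with $\eta_t<\bar\eta$ has $h_t^2=1/T$. By (13) and (9), there are at most $2T(p+1)\mathcal D\le N/2$ such rounds. So $\sum_t\eta_t\ge N\bar\eta/2$, and (12) yields

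$$\max_{Z\in\mathcal C}\langle Z,\mathcal F_U(\overline\Psi)\rangle\le\frac{2(p+1)\mathcal D}{N\bar\eta}\le\frac\epsilon2.$$

By Section 2.2, the output is an $\epsilon$-Nash equilibrium of the full game.

### 4.5 Counting Gradient Calls

Let $e_I=|I|^{-1}\sum_{t\in I}D(B_t\|\Theta_I)$, so that $\sum_Ie_I=\sum_tD_t(B_t)$. For a non-root interval, the triangle inequality gives

$$h(\Theta_I,\Theta_{I'})^2\le\frac2{|I|}\sum_{t\in I}\big[h(B_t,\Theta_I)^2+h(B_t,\Theta_{I'})^2\big].$$

By Lemma 1(1), these bounds sum over $I$ to at most $6\sum_Ie_I$. Also, $h(B_t,\Theta_{\{t\}})^2\le e_{\{t\}}$. Equations (5) and (13) now give

$$\mathrm{Tr}\,R_N\le(p+2)\big(2+7(p+1)\mathcal D\big)=O(\ell^3).$$

There are $O(L)$ rectangles, so $\mathrm{Tr}\,S_A$ and $\mathrm{Tr}\,S_B$ are $O(\ell^4)$ throughout the run. The calls fall into four groups.

1. The initial probes use $O(TL)$ calls.
2. Base points and accepted trials use $2N=O(T\ell^4)$ calls.
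3. At scale $k$, Alice has at most $(T/k)\,\mathrm{Tr}\,S_{A,k}$ heavy directions, and each costs $O(k)$ calls. Over all scales and both players, this is $O(T\ell^4)$.
4. Since $\|U\|\le1$ and $\widehat S_{A,k}\preceq(k/T)I$, each term of the first sum in (7), evaluated at $U$, is at most
$$\frac{T^2}{k^2}\cdot\frac kT\cdot2k\,\mathrm{Tr}\,S_B=2T\,\mathrm{Tr}\,S_B.$$
The second sum is symmetric. By Lemma 4, the number of rejected trials is at most
$$T\,\mathrm{Tr}\,S_A\,\mathrm{Tr}\,S_B+TL\,(\mathrm{Tr}\,S_A+\mathrm{Tr}\,S_B)=O(T\ell^8).$$

Finally, $T\le4\max\{1,\mathcal T(\epsilon)\}$. This proves Theorem 1(a). $\square$

## 5 Lower Bound Analysis

### 5.1 The Kernel of a Gaussian Matrix

The next lemma is a two-sided version of the conditioning argument used in [13–15].

**Lemma 6.** *Let $M_0$ be a $(\nu-1)\times\nu$ real standard Gaussian matrix, with $\nu\ge4$, and let the unit vector $z$ span its kernel. Suppose that a randomized algorithm makes at most $q\le\nu/2$ adaptive products with $M_0$ or $M_0^\top$ and then outputs a real unit vector $\hat z$. Then*

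$$\mathbb E\langle\hat z,z\rangle^2\le\frac{2(q+1)}\nu.$$

*Proof.* Fix the algorithm's coins, and treat $\hat z$ as one more query to $M_0$. We maintain $i$-dimensional subspaces $\mathcal V_i\subset\mathbb R^\nu$ and $\mathcal W_i\subset\mathbb R^{\nu-1}$, on which $M_0$ and $M_0^\top$, respectively, have been revealed. Initially both are zero. Let $M_i:\mathcal V_i^\perp\to\mathcal W_i^\perp$ be the compression of $M_0$.

A query in the corresponding revealed subspace needs no new information. Any other query is handled as follows.

- For a query to $M_0$, let $v$ be its normalized component in $\mathcal V_i^\perp$. Reveal $M_0v$, set $w=M_iv/\|M_iv\|$, and reveal $M_0^\top w$.
- For a query to $M_0^\top$, let $w$ be its normalized component in $\mathcal W_i^\perp$. Reveal $M_0^\top w$, set $v=M_i^\top w/\|M_i^\top w\|$, and reveal $M_0v$.

Then add $v$ to $\mathcal V_i$ and $w$ to $\mathcal W_i$. Each revelation exposes one row or column, in a basis determined by the data already revealed. By rotation invariance, $M_i$ is standard Gaussian conditional on the first $i$ steps. In particular, the normalizations are almost surely valid.

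Let $z_i$ be the projection of $z$ onto $\mathcal V_i^\perp$. We show by induction that $M_iz_i=0$. In a step of the first kind, $M_iz_{i+1}=-\langle z,v\rangle M_iv$ is a multiple of $w$, so $M_{i+1}z_{i+1}=0$. In a step of the second kind, $v$ is in the range of $M_i^\top$. Then $\langle z,v\rangle=0$ and $z_{i+1}=z_i$.

Thus $z_i$ lies in $\ker M_i$, which is conditionally a uniformly random line in $\mathcal V_i^\perp$. In a step of the first kind, $v$ is determined by the past, so the conditional expectation of $\langle z,v\rangle^2$ is at most $1/(\nu-i)\le2/\nu$. In a step of the second kind, it is zero. There are at most $q+1$ steps, and $\hat z$ lies in the span of their orthonormal vectors $v$. The bound follows. $\square$

### 5.2 Embedding a Linear System

Fix $r,k,s,l$ attaining the maximum in (1). Let $C_2\ge1$ be an absolute constant chosen below, and set

$$\nu=\big\lfloor\mathcal T(\epsilon)/(16C_2^4)\big\rfloor.$$

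We show that at least $\nu/20-1$ calls are needed, so we may assume $\nu\ge20$.

Put $r'=\min\{\lceil r/2\rceil,\nu\}$ and $k'=\lceil\nu/r'\rceil$. Since $\lceil r/2\rceil\lfloor k/2\rfloor\ge rk/6\ge\nu$, we have

$$r'\le r,\qquad r'+k'\le k,\qquad \nu\le r'k'\le2\nu.$$

Consider the block of $\alpha$ with rows $1,\dots,r'$ and columns $r'+1,\dots,r'+k'$. Select $\nu$ of its positions, and list their entries as a vector $x(\alpha)\in\mathbb C^\nu$. Define $s',l'$ and $y(\beta)\in\mathbb C^\nu$ for Bob in the same way.

**Lemma 7.** *Every $x\in\mathbb C^\nu$ with $\|x\|\le\rho_A:=\big(2\sqrt{r'\lambda_r\lambda_k}\big)^{-1}$ equals $x(\alpha)$ for some $\alpha\in\mathcal A$. The same holds for Bob with $\rho_B:=\big(2\sqrt{s'\mu_s\mu_l}\big)^{-1}$.*

*Proof.* Pad $x$ with zeros to an $r'\times k'$ matrix $X$, so that $\|X\|_1\le\sqrt{r'}\,\|x\|$. Let $\tau=\sqrt{\lambda_k/\lambda_r}$. By the singular value decomposition,

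$$\begin{pmatrix}\tau(XX^\dagger)^{1/2}&X\\X^\dagger&\tau^{-1}(X^\dagger X)^{1/2}\end{pmatrix}\succeq0.$$

Its trace against $\Lambda_A$ is at most $2\sqrt{\lambda_r\lambda_k}\,\|X\|_1\le1$. Fact 1 completes it to a strategy without changing the block $X$. $\square$

Let $M$ be a $\nu\times\nu$ real standard Gaussian matrix, with first row $g^\top$ and remaining rows $M_0$. Let $z$ be a unit vector spanning $\ker M_0$. Then

$$x_*:=M^{-1}e_1=z/\langle g,z\rangle.$$

Index the columns of $M$ by Alice's selected positions $(i,j)$, and its rows by Bob's selected positions $(i',j')$. Define

$$K=\sum M_{(i',j'),(i,j)}\ |j\rangle\langle i|\otimes|i'\rangle\langle j'|.$$

Then $\mathrm{Tr}[K(\alpha\otimes\beta)]=y(\beta)^\dagger Mx(\alpha)$. The nonzero part of $K$ is a $k's'\times r'l'$ standard Gaussian matrix with some entries set to zero. Both of its dimensions are at most $2\nu\kappa$, where $\kappa=\max\{r'/s',\,s'/r'\}$.

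We use two published estimates. First, an $i\times j$ standard Gaussian matrix has expected norm at most $\sqrt i+\sqrt j$ [21]. By Jensen's inequality, zeroing fixed entries cannot increase this expectation. Second, $\Pr[\|M^{-1}\|\ge\tau\sqrt\nu]\le2.35/\tau$ for all $\tau>0$ [20].

Also, $\langle g,z\rangle$ is a standard Gaussian variable. So, for a sufficiently large absolute constant $C_2$, the event

$$\|K\|\le C_2\sqrt{\nu\kappa},\qquad\|M^{-1}\|\le C_2\sqrt\nu,\qquad C_2^{-1}\le\|x_*\|\le C_2\tag{14}$$

has probability at least $0.9$.

Set $\gamma=(2C_2\sqrt{\nu\kappa})^{-1}$ and $\rho=\rho_A/C_2$. The hard game is

$$u(\alpha,\beta)=-\gamma\,\mathrm{Re}\big[y(\beta)^\dagger\big(Mx(\alpha)-\rho e_1\big)\big].$$

Its observable is $U=-\gamma(K+K^\dagger)/2+\gamma\rho\,G_A\otimes O$, where $O$ is the Hermitian contraction with $\mathrm{Tr}[O\beta]=\mathrm{Re}\,y_1(\beta)$. On the event (14), we have $\|U\|\le1$.

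### 5.3 Proof of Theorem 1(b)

Assume (14). By Lemma 7, Alice can play $x(\alpha)=\rho x_*$, which earns zero against every $\beta$. Against a given $\alpha$, Bob can choose $y(\beta)$ of norm $\rho_B$ in the direction of the residual. Therefore

$$\mathcal{DG}(\alpha,\beta)\ge\gamma\rho_B\,\|Mx(\alpha)-\rho e_1\|.$$

Let $(\alpha,\beta)$ be an $\epsilon$-Nash equilibrium, and put $\hat x=\mathrm{Re}\,x(\alpha)/\rho$. Using $\sqrt{\kappa r's'}=\max\{r',s'\}$, we obtain

$$\|\hat x-x_*\|\le\frac{C_2\sqrt\nu\,\epsilon}{\gamma\rho_B\rho}=8C_2^3\,\nu\,\epsilon\max\{r',s'\}\sqrt{\lambda_r\lambda_k\mu_s\mu_l}\le\frac{8C_2^3\,\nu}{\mathcal T(\epsilon)}\le\frac{\|x_*\|}2.$$

Hence $\hat z=\hat x/\|\hat x\|$ satisfies $\langle\hat z,z\rangle^2\ge3/4$.

Now take an algorithm that makes at most $Q$ gradient calls and succeeds with probability at least $2/3$ on every admissible game. A call depends on $M$ only through $Mx(\alpha)$ and $M^\top y(\beta)$. A simulator that samples $g$ itself can therefore answer each call with four real products with $M_0$ or $M_0^\top$.

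The simulator stops the algorithm after $Q$ calls and outputs $\hat z$, or an arbitrary unit vector if $\hat z$ is undefined. It achieves

$$\mathbb E\langle\hat z,z\rangle^2\ge0.9\cdot\tfrac23\cdot\tfrac34=0.45.$$

By Lemma 6, either $4Q>\nu/2$ or $2(4Q+1)/\nu\ge0.45$. In both cases $Q\ge\nu/20-1$. This proves part (b) with $c=1/(320C_2^4)$. $\square$

## 6 Discussion

For the systems in Corollaries 1 and 2, formula (1) determines the worst-case gradient complexity up to the stated logarithmic factors. The hardest games couple one off-diagonal block of each player's state, and randomization saves at most those same factors. Power-law spectra always allow a polynomial improvement over $1/\epsilon$, while the logarithmic spectra of Corollary 1 do not.

Several questions remain.

1. **Running Time.** Algorithm 1 solves finite-dimensional convex problems and a one-dimensional search exactly. We have not bounded their cost, and a practical implementation would need cheaper model updates.
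2. **Slowly Growing Spectra.** If $\lambda_j$ grows more slowly than $\log j$, then $\ell$ is infinite. Very long plateaus in a spectrum also make $\ell$ large. The lower bound still holds in these cases, but we do not claim that it is tight.
3. **Noisy Feedback.** Probing a high-energy level uses a small admixture of that level, which would amplify measurement noise. The corresponding sample complexity is open.
4. **Logarithmic Factors.** We have not optimized the exponent of $\ell$. Conjecture 1 asks whether it can be removed entirely for power laws.

## A Proofs of the Corollaries

Throughout, $t$ denotes the minimum in (1) for a given quadruple $r,k,s,l$. Thus $t\le rk$, $t\le sl$ and $t\le1/\epsilon$.

**Corollary 1: bosonic modes.** There are $\binom{i+m}{m}$ basis states with at most $i$ photons. For $E\ge1$, it follows that

$$\lambda_j=\mu_j\asymp\max\{1,\ j^{1/m}/E\},$$

with constants depending only on $m$. Since $\max\{r,s\}\ge(rs)^{1/(2m)}$,

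$$t\lesssim\frac{E}{\epsilon\,(rk\cdot sl)^{1/(2m)}}\le\frac{E}{\epsilon\,t^{1/m}}.$$

Hence $t\lesssim t_0:=\min\{1/\epsilon,(E/\epsilon)^{m/(m+1)}\}$. The choice $r=s=1$ and $k=l=\lceil t_0\rceil$ gives $t\gtrsim t_0$.

To bound $\ell$, let $j_0=TE^m$. For $T<j\le j_0$, use $\lambda_T/\lambda_j\le1$. For $j>j_0$, use $\lambda_T/\lambda_j\lesssim(j_0/j)^{1/m}$. Together these give $\ell\lesssim\log(2j_0)\lesssim\log(2E/\epsilon)$.

**Corollary 1: power laws.** Here

$$t\lesssim\epsilon^{-1}(rk)^{-\xi/2}(sl)^{-\zeta/2}\le\epsilon^{-1}t^{-(\xi+\zeta)/2},$$

so $t\lesssim t_0:=\epsilon^{-2/(2+\xi+\zeta)}$. Again, $r=s=1$ and $k=l=\lceil t_0\rceil$ attain this order. Moreover, $(T/j)^\xi\log(2j)\lesssim\log(2T)$ for $j>T$, and likewise for $\zeta$. Thus $\ell\lesssim\log(2T)$.

**Corollary 1: logarithmic spectra.** Taking $r=s=1$ and $k=l=\lceil1/\epsilon\rceil$ gives $\mathcal T(\epsilon)\gtrsim\epsilon^{-1}\log^{-\xi}(2/\epsilon)$, while $\mathcal T(\epsilon)\le1/\epsilon$ always holds. Since $\xi\ge1$, each term in (2) is $O(\log(2T))$. $\square$

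**Corollary 2.** Every finite $\lambda_j$ and $\mu_j$ equals one. If $t>0$, then $r\le k\le2^n$, and so

$$t\le\min\{2^nr,\ 1/(\epsilon r)\}\le\min\{1/\epsilon,\ \sqrt{2^n/\epsilon},\ 4^n\}.$$

The choice $k=l=2^n$ and $r=s=\min\{2^n,\lceil(2^n\epsilon)^{-1/2}\rceil\}$ attains this bound within a factor of two. Finally, $T\le4^{n+1}$, so $\ell=O(n')$. $\square$

**Corollary 3.** The substitution $\tilde\alpha=\Lambda_A^{\sigma/2}\alpha\Lambda_A^{\sigma/2}$ maps Alice's energy-constrained states bijectively onto

$$\{\tilde\alpha\succeq0:\ \mathrm{Tr}[\Lambda_A^{-\sigma}\tilde\alpha]=1,\ \ \mathrm{Tr}[\Lambda_A^{1-\sigma}\tilde\alpha]\le2\}.$$

This is the set of Section 2.1 with normalization operator $G_A=\Lambda_A^{-\sigma}$ and energy operator $\Lambda_A^{1-\sigma}$. Make the same substitution for Bob. The payoff becomes $\mathrm{Tr}[U(\tilde\alpha\otimes\tilde\beta)]$. The gradients in the original variables, viewed as quadratic forms, differ from the new ones by known diagonal factors. Both parts of Theorem 1 were proved for strategy sets of this form, so they apply. $\square$
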